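# Three-block Proximal ADMM Can Follow Any Flow and Can Lack a Computable Rate from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the Kurdyka–Łojasiewicz (KŁ) analysis of the multi-block proximal ADMM (PADMM) leaves undetermined. We consider three blocks, proximal matrices $Q_i=qI$ and $P=0$, any dual step size $\beta\in(0,2)$, and any penalty above an explicit threshold.

First, for every compactly supported $C^2$ vector field $V$ we construct a strictly convex problem, semialgebraic if $V$ is. On it, open sets of runs converge at the exact order $k^{-1/4}$ while their directions are asymptotic to orbits of $V$.

Second, we construct one nonconvex semialgebraic problem with exactly two stationary points, and a sequence of balls of starting points. For all large $n$, every run from the $n$th ball converges linearly to the global minimizer if a universal machine halts on $n$. Otherwise every such run converges to a saddle at the exact order $k^{-1/4}$. Neither the problem nor the balls depend on the parameters of the algorithm.

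Consequently, for rational parameters and a starting point drawn uniformly from a cube, the probability of reaching the minimizer of this problem is not computable, and the convergence in probability has no computable rate. The examples are degenerate by design, and the iterations are exact.

**Keywords** Proximal ADMM · Kurdyka–Łojasiewicz property · Convergence rates · Random initialization · Gradient conjecture · Undecidability

## 1 Introduction

We consider optimization problems of the form

$$\min_{x,y}\ \sum_{i=1}^p f_i(x_i)+h(y)\quad\text{s.t.}\quad \sum_{i=1}^pA_ix_i-y=0, \tag{1}$$

where $h$ is smooth and the functions may be nonconvex. Write $A=[A_1\cdots A_p]$ and $f(x)=\sum_if_i(x_i)$. The augmented Lagrangian is

$$\mathcal L^\alpha(x,y,z)=f(x)+h(y)+\langle z,Ax-y\rangle+\frac\alpha2\|Ax-y\|^2,$$

and the proximal alternating direction method of multipliers is

$$\begin{aligned}
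x_i^{k+1}&=\arg\min_{x_i}\ \mathcal L^\alpha(x_{<i}^{k+1},x_i,x_{>i}^k,y^k,z^k)+\tfrac12\|x_i-x_i^k\|_{Q_i}^2,\quad i=1,\dots,p,\\
y^{k+1}&=\arg\min_y\ \mathcal L^\alpha(x^{k+1},y,z^k)+\tfrac12\|y-y^k\|_P^2,\\
z^{k+1}&=z^k+\alpha\beta(Ax^{k+1}-y^{k+1}).
\end{aligned}\tag{2}$$

Multi-block ADMM can diverge on convex problems [8, 21]. With a smooth last block and a large penalty, it converges for broad classes of nonconvex problems [6, 14, 20]. Recent work also treats two nonsmooth blocks [16].

Yashtini [22] analyzed (2) for all $\beta\in(0,2)$ in the KŁ framework of [1, 2]. Let $\theta$ be the KŁ exponent of a modified augmented Lagrangian at the limit. From some index $k_0$ on, the convergence is linear if $\theta\le1/2$, and it is $O(k^{-(1-\theta)/(2\theta-1)})$ if $1/2<\theta<1$. That paper closes by proposing to compute such exponents in order to determine the rates of PADMM. Calculus rules for KŁ exponents are developed in [12, 15].

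Even if every exponent is known, two questions remain. The first is how a sublinearly convergent run approaches its limit. Trajectories of analytic gradient flows have a limiting direction, by the solution of Thom's gradient conjecture [13]. Bolte and Pauwels [5] constructed smooth convex functions on which classical methods behave pathologically, but these functions are not semialgebraic.

The second question is which limit, and hence which exponent, applies to a run, and how large $k_0$ is. For semialgebraic data, one might expect an effective answer, at least with high probability over a random start. Boche, Pohl and Poor [4] showed that Gauss–Seidel minimization need not converge effectively, because of a discontinuous minimization step or a noncomputable limit point. Neither obstruction occurs below: every step is a Lipschitz semialgebraic map, and both possible limits are rational. Simulations of Turing machines, and noncomputable basins of attraction, are known for dynamical systems built for that purpose [7, 10, 11, 18]. In our setting the algorithm is prescribed and has a strict Lyapunov function.

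The contribution of this paper is to show that neither question has a general positive answer, already for three blocks ($p=2$). Throughout, $Q_i=qI$ with $q\ge0$, $P=0$, $\beta\in(0,2)$, and $\alpha$ is above the threshold in A4 below.

- Theorem 1 shows that the directions of convergent runs can follow any compactly supported $C^2$ vector field, even when the objective is strictly convex.
- Theorem 2 gives one semialgebraic problem on which the choice between linear convergence to the minimizer and sublinear convergence to a saddle encodes the halting problem. This happens on whole balls of starting points. The same problem and the same balls work for every choice of $(\alpha,\beta,q)$, apart from finitely many balls for each choice.
- Theorem 3 deduces that, for this problem and any rational parameters, no computable rate holds even in probability under a uniformly random start.

Thus the obstruction is not confined to a null set of starting points or to specially tuned parameters.

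The mechanism comes from the multi-block sweep. Two-block ADMM has a gradient flow as its continuous limit [9]. With three blocks, the sweep replaces the metric of that flow by a nonsymmetric triangular matrix. Near a degenerate stationary point, this asymmetry turns radial descent into a tangential drift, which we can prescribe.

Section 2 fixes notation and assumptions. Section 3 proves convergence and rewrites PADMM as a perturbed gradient step. Section 4 treats convergence directions and Section 5 treats rates. Section 6 applies the results to random initialization, and Section 7 concludes.

## 2 Notation and Preliminaries

A *run* is a sequence $u^k=(x^k,y^k,z^k)$ generated by (2). We write $\Delta u^k=u^k-u^{k-1}$ and $e^k=Ax^k-y^k$. Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on the problem and on $(\alpha,\beta,q)$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ eventually stays between two positive numbers.

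We use the $C^2$ step function $s$ that equals $0$ on $(-\infty,0]$, equals $10t^3-15t^4+6t^5$ on $[0,1]$, and equals $1$ on $[1,\infty)$. All cutoff functions are built from $s$ and polynomials with rational coefficients.

A real number is *computable* if an algorithm approximates it to any requested accuracy. We use two standard facts.

**Volumes.** The volume of a bounded semialgebraic set is computable from a first-order description with rational coefficients. Indeed, Tarski's procedure [19] decides whether a dyadic cube lies inside or outside the set, and the boundary is a null set.

**Counter machines.** A counter machine has a finite set of states, including a start state and a different halting state $\star$, and finitely many counters with values in $\mathbb N$. Each state $i$ names a counter $l(i)$. The machine takes the transition $(i,0)$ if this counter is zero, and $(i,1)$ otherwise. The transition $(i,j)$ leads to a specified state and adds a vector $\mathrm{inc}_{ij}$, with entries in $\{-1,0,1\}$, to the counters. No counter ever becomes negative. Both transitions from $\star$ return to $\star$ and add zero. For every recursively enumerable set $\mathcal K\subset\mathbb N$, some counter machine started with counters $(n,0,\dots,0)$ reaches $\star$ if and only if $n\in\mathcal K$ [17].

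From now on there are two $x$-blocks, and we assume the following.

A1. $f_i(x_i)=(\|x_i\|-2)_+^2$ for $i=1,2$.

A2. $h$ is $C^2$ and bounded below, $\nabla h$ is $L_h$-Lipschitz, and $\nabla h(0)=0$.

A3. $A=[A_1\ A_2]$ is square and invertible, and $A_i^TA_i=I$.

A4. $P=0$, $Q_1=Q_2=qI$ with $q\ge0$, $\beta\in(0,2)$, and $\alpha\ge4L_h/\rho$, where $\rho=1-|1-\beta|$.

The only role of A1 is to provide the coercivity assumed in [22]. By A3, the choice $Q_i=qI$ includes both plain ADMM and its prox-linear variants. Every subproblem is strongly convex. We put

$$\gamma=1-\beta,\quad \nu=\alpha+q,\quad F(x)=h(Ax),\quad \Theta=f+F,\quad G=A^TA,\quad N=\begin{pmatrix}\nu I&0\\ \alpha A_2^TA_1&\nu I\end{pmatrix}.$$

Stationary points of (1) correspond to critical points of $\Theta$.

## 3 Augmented Lagrangian-Based Properties

The optimality conditions in (2) are

$$\nabla f(x^{k+1})+N\Delta x^{k+1}+A^T(z^k+\alpha e^k)=0,\qquad \nabla h(y^{k+1})=z^k+\alpha e^{k+1}.\tag{3}$$

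Together with the dual update, they give, for $k\ge1$,

$$z^k=\gamma z^{k-1}+\beta\nabla h(y^k)=\nabla h(y^k)-\alpha\gamma e^k.\tag{4}$$

The next two lemmas specialize the descent analysis of [6, 22]. We include the short proofs.

**Lemma 1** (descent) *Suppose that A1–A4 hold, and let $\Lambda_k=\mathcal L^\alpha(u^k)+2\alpha\beta|\gamma|\rho^{-1}\|e^k\|^2$. For $k\ge1$,*

$$\Lambda_{k+1}+c\|\Delta u^{k+1}\|^2\le\Lambda_k,\qquad \Theta(x^k)+\frac\alpha4\|e^k\|^2\le\Lambda_k\le\Theta(x^k)+C\|e^k\|^2.$$

**Proof** By strong convexity, the primal updates decrease $\mathcal L^\alpha$ by at least $\frac\alpha2\|\Delta x^{k+1}\|^2+\frac{\alpha-L_h}2\|\Delta y^{k+1}\|^2$. The dual update increases it by $\|\Delta z^{k+1}\|^2/(\alpha\beta)$. Since $|\gamma|+\rho=1$, (4) and the convexity of $\|\cdot\|^2$ give

$$\|\Delta z^{k+1}\|^2\le|\gamma|\|\Delta z^k\|^2+\frac{\beta^2L_h^2}{\rho}\|\Delta y^{k+1}\|^2.$$

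Multiply by $2/(\alpha\beta\rho)$, add, and use $\Delta z^k=\alpha\beta e^k$. This gives

$$\Lambda_k-\Lambda_{k+1}\ge\frac\alpha2\|\Delta x^{k+1}\|^2+\Big(\frac{\alpha-L_h}2-\frac{2\beta L_h^2}{\alpha\rho^2}\Big)\|\Delta y^{k+1}\|^2+\frac1{\alpha\beta}\|\Delta z^{k+1}\|^2.$$

By A4, the middle coefficient is at least $\alpha/8$.

Next, (4) gives

$$\Lambda_k=f(x^k)+h(y^k)+\langle\nabla h(y^k),e^k\rangle+\Big(\frac12-\gamma+\frac{2\beta|\gamma|}\rho\Big)\alpha\|e^k\|^2.$$

The last bracket is at least $1/2$, because $\beta\ge\rho$. The sum of the two middle terms differs from $h(Ax^k)$ by at most $\frac{L_h}2\|e^k\|^2$. □

**Lemma 2** (convergence) *Suppose that A1–A4 hold and that $\Theta$ has finitely many critical points. Every run converges to $(x^*,Ax^*,\nabla h(Ax^*))$ for some critical point $x^*$, and $\Lambda_k\downarrow\Theta(x^*)$. If $\|x^*\|<2$ and $\nabla^2F(x^*)\succ0$, the convergence is R-linear.*

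**Proof** The function $\Theta$ is coercive. By Lemma 1 and (4), the run is bounded, $\Delta u^k\to0$, and $e^k\to0$. Since $\nabla f$ is Lipschitz, (3) and (4) give

$$\|\nabla\Theta(x^k)\|\le C(\|\Delta x^{k+1}\|+\|e^k\|).$$

The cluster set of $(x^k)$ is therefore a connected set of critical points, and so it is a single point $x^*$. The limits of $y^k$, $z^k$ and $\Lambda_k$ follow.

In the nondegenerate case, $\Theta-\Theta(x^*)\le C\|\nabla\Theta\|^2$ near $x^*$. For large $k$,

$$\Lambda_{k+1}-\Theta(x^*)\le\Lambda_k-\Theta(x^*)\le C(\|\Delta u^k\|^2+\|\Delta u^{k+1}\|^2)\le C(\Lambda_{k-1}-\Lambda_{k+1}).$$

Hence $\Lambda_k-\Theta(x^*)$ decays geometrically, and so does $\|\Delta u^k\|$. □

Now define

$$v^k=x^k-\alpha N^{-1}A^Te^k,\qquad \hat y^k=A^{-1}y^k,\qquad \hat z^k=A^Tz^k.$$

**Lemma 3** (reduced iteration) *Suppose that A1–A4 hold and that $\|v^k-N^{-1}\hat z^k\|<2$. Then*

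$$\begin{aligned}
x^{k+1}&=v^k-N^{-1}\hat z^k,\\
\hat y^{k+1}+(\alpha G)^{-1}\nabla F(\hat y^{k+1})&=v^k+\big((\alpha G)^{-1}-N^{-1}\big)\hat z^k,\\
v^{k+1}&=v^k-N^{-1}\nabla F(\hat y^{k+1}),\\
\hat z^{k+1}&=\gamma\hat z^k+\beta\nabla F(\hat y^{k+1}).
\end{aligned}\tag{5}$$

*Moreover, $\|\hat y^{k+1}\|\le C(\|v^k\|+\|\hat z^k\|)$.*

**Proof** The gradient of $f$ vanishes at $v^k-N^{-1}\hat z^k$, so this point is the unique solution of the first equation in (3). The second equation in (3) can be written as

$$\alpha A^Te^{k+1}=\nabla F(\hat y^{k+1})-\hat z^k.\tag{6}$$

Substituting (6) into $\hat y^{k+1}=x^{k+1}-A^{-1}e^{k+1}$ and into the definition of $v^{k+1}$ gives the second and third equations. The fourth is (4).

Finally, $A$ times the left side of the second equation is $y^{k+1}+\nabla h(y^{k+1})/\alpha$. By A2 and A4, its norm is at least $\frac34\|y^{k+1}\|$. □

## 4 Convergence Directions

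Let $V:\mathbb R^d\to\mathbb R^d$ be a $C^2$ vector field supported in $\{\|\xi\|\le R\}$, where $R$ is an integer. Let $\Phi_\tau$ be its flow. Choose an integer $\mu$ such that $V$ is $(\mu-1)$-Lipschitz.

Let $\varphi:\mathbb R^{d+1}\to[0,1]$ be a compactly supported cutoff that equals one on $\{(\xi,\sigma):\|\xi\|\le R+2,\ |\sigma|\le1\}$. Set

$$\widehat V(\xi,\sigma)=\varphi(\xi,\sigma)\big(\sigma^4V(\xi),\,-\mu\sigma^5\big).$$

The extra variable $\sigma$ gradually slows the flow. This will make the approximation errors summable.

For $b=(b_0,\bar b)\in\mathbb R\times\mathbb R^{d+1}$, let

$$W(b)=b_0^5\big(0,\widehat V(\bar b/b_0)\big)\quad\text{if }b_0>0,\qquad W(b)=0\quad\text{otherwise}.$$

This map is positively homogeneous of degree five. It is $C^2$ because $\widehat V$ has compact support. For $w=(a,b)\in\mathbb R^{d+2}\times\mathbb R^{d+2}$ and a rational $\kappa>0$, define

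$$E(w)=2\|a\|^2+\|b\|^2,\qquad F_0(w)=\frac{E^3}6-\kappa\langle a,W(b)\rangle,\qquad F_1=\frac{F_0}{(1+E)^2}.\tag{7}$$

The term $\langle a,W(b)\rangle$ is the classical Hamiltonian lift of a vector field (compare [18]).

**Lemma 4** (convexity) *If $\kappa$ is small enough, then $F_1$ is $C^2$ and strictly convex, has a Lipschitz gradient, and attains its minimum $0$ at the origin.*

**Proof** With $\varrho=\sqrt E$, the first term of $F_1$ is $\psi(\varrho)=\varrho^6/(6(1+\varrho^2)^2)$. We have

$$\psi''(\varrho)=\frac{15\varrho^4+4\varrho^6+\varrho^8}{3(1+\varrho^2)^4},\qquad \frac{\psi'(\varrho)}\varrho=\frac{3\varrho^4+\varrho^6}{3(1+\varrho^2)^3}.$$

Its Hessian therefore lies between two positive multiples of $\min\{\|w\|^4,1\}I$. By homogeneity, the Hessian of $\langle a,W(b)\rangle/(1+E)^2$ is $O(\min\{\|w\|^4,1\})$. □

Fix such a $\kappa$. In this section the variable is $x=w$. Section 5 adds one scalar $t$, so we state the next two lemmas for both cases.

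A5. The blocks are $x_1=a$ and $x_2=(b,t)$, where $t$ may be absent. Moreover,

$$A(a,b,t)=\big(a+\tfrac35b,\ \tfrac45b,\ t\big),$$

and $\nabla_wF(w,t)=\nabla F_0(w)+O(\|w\|^6)$ near the origin.

This $A$ satisfies A3. The matrices $N$ and $G$ do not couple $w$ and $t$.

We describe the state at index $k$ as follows. Write $v^k=(a,b,T)$ and $\hat z^k=(\hat z_w,Z)$, with $T=Z=0$ if $t$ is absent. Define $r,\xi,\sigma$ by

$$X:=b+2\lambda a=r\,(1,\xi,\sigma),\qquad \lambda=\frac{3\alpha}{5\nu}.$$

We add a subscript $k$ when needed, and a superscript $+$ denotes the next index. For a small $\varepsilon>0$, consider the conditions

$$0<\sigma\le\varepsilon,\qquad 0<r\le\sigma^6,\qquad \|a\|\le r\sigma^3,\qquad \|\hat z_w\|\le r^4,\qquad \|\xi\|\le R+1.\tag{8}$$

In Lemmas 5, 6 and 9, $\varepsilon$ is small enough in terms of the problem and the parameters. The constants do not depend on $\varepsilon$.

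**Lemma 5** (one step) *Suppose that A1–A5 hold, and that at some index (8) holds and $|T|,|Z|\le\varepsilon$. Put $\delta=r^4/\nu$ and $\vartheta=\kappa\lambda\delta\sigma^4$. Then $\hat y_w^+=(a,b)+O(r^4)$, and*

$$\begin{gathered}
r(1-C\delta)\le r^+\le r(1-\delta/4),\\
\xi^+=\xi+\vartheta\big(V(\xi)+O(\sigma^2)\big),\qquad \sigma^+=\sigma-\mu\vartheta\sigma\big(1+O(\sigma)\big).
\end{gathered}\tag{9}$$

*The first four conditions in (8) hold at the next index.*

**Proof** Lemma 3 applies and gives $\|\hat y^+\|\le C\varepsilon$. By (5) and A5,

$$\hat y_w^+=(a,b)+O(r^4+\|\hat y_w^+\|^5).$$

Hence $\|\hat y_w^+\|\le Cr$ and $\hat y_w^+=(a,b)+O(r^4)$. The Hessian of $F_0$ is $O(r^4)$ on the ball of radius $Cr$. Therefore, with $E=E(a,b)$,

$$\nabla_aF(\hat y^+)=2E^2a-\kappa W(b)+O(r^6),\qquad \nabla_bF(\hat y^+)=E^2b-\kappa W'(b)^Ta+O(r^6).$$

The third equation of (5) reads

$$\nu(a^+-a)=-\nabla_aF(\hat y^+),\qquad \nu(b^+-b)=-\nabla_bF(\hat y^+)+\lambda\nabla_aF(\hat y^+).$$

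Combining these equations gives the key identity

$$\nu(X^+-X)=-E^2X+\kappa\lambda W(b)+\kappa W'(b)^Ta+O(r^6).\tag{10}$$

By (8), $b/r=(1,\xi,\sigma)+O(\sigma^3)$. On the segment between $b/r$ and $(1,\xi,\sigma)$, we have $W'=O(\sigma^3)$. Thus

$$W(b)=r^5\big[(0,\sigma^4V(\xi),-\mu\sigma^5)+O(\sigma^6)\big],\qquad W'(b)^Ta=O(r^5\sigma^6).$$

Let $m=E^2/r^4$, so that $1/2\le m\le C$. Since $r\le\sigma^6$, we obtain

$$\begin{aligned}
X^+&=(1-m\delta)X+r\delta\big[\kappa\lambda(0,\sigma^4V(\xi),-\mu\sigma^5)+O(\sigma^6)\big],\\
a^+&=(1-2m\delta)a+O(r\delta\sigma^4).
\end{aligned}$$

The first coordinate of $X^+$ is $r^+=r(1-m\delta+O(\delta\sigma^6))$. Dividing the other coordinates by $r^+$, and using $\delta=O(\sigma^6)$, proves (9).

In particular, $\sigma(1-C\delta\sigma^4)\le\sigma^+<\sigma$. For small $\varepsilon$, the remaining three conditions follow from

$$r^+\le\sigma^6(1-\delta/4)\le(\sigma^+)^6,$$

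$$\frac{\|a^+\|}{r^+}\le(1-\delta/4)\sigma^3+C\delta\sigma^4\le(1-\delta/8)\sigma^3\le(\sigma^+)^3,$$

$$\|\hat z_w^+\|\le|\gamma|r^4+Cr^5\le(r^+)^4.$$

The last inequality uses $|\gamma|<1$. □

Set $\tau_k=\sum_{j<k}\vartheta_j$. The next proof uses the standard shadowing argument for errors that decay faster than a flow can expand them; see [3].

**Lemma 6** (shadowing) *Suppose that A1–A5 hold. Assume that (8) holds at $k=0$, that $\|\xi_0\|\le R+1/2$, and that $|T_k|,|Z_k|\le\varepsilon$ for all $k<K$, where $K\le\infty$.*

(i) *For every integer $k\le K$, (8) holds, and $\xi_k=\Phi_{\tau_k}(\xi')$ for some $\xi'$ (depending on $k$) with $\|\xi'-\xi_0\|\le C\sigma_0^2$.*

(ii) *If $K=\infty$, then $r_k\asymp k^{-1/4}$, $\sigma_k\to0$, and $\tau_k\to\infty$. There is a point $\xi_*$ with $\|\xi_*-\xi_0\|\le C\sigma_0^2$ such that $\xi_k-\Phi_{\tau_k}(\xi_*)\to0$.*

**Proof** (i) Suppose that (8) holds at all indices below $k$. By (9), $\sigma_j^2\le\sigma_0^2e^{-\mu\tau_j}$ for $j\le k$. Let $\xi(\tau)$ be the piecewise linear curve with $\xi(\tau_j)=\xi_j$. Since $\vartheta_j=O(\sigma_j^2)$,

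$$\|\dot\xi(\tau)-V(\xi(\tau))\|\le C\sigma_0^2e^{-\mu\tau}$$

for almost every $\tau\le\tau_k$. The map $\Phi_{-\tau}$ is $e^{(\mu-1)\tau}$-Lipschitz, so

$$\Big\|\frac d{d\tau}\Phi_{-\tau}(\xi(\tau))\Big\|\le C\sigma_0^2e^{-\tau}.\tag{11}$$

Thus $\xi'=\Phi_{-\tau_k}(\xi_k)$ is within $C\sigma_0^2\le1/2$ of $\xi_0$. The flow preserves the ball of radius $R+1$, so $\|\xi_k\|\le R+1$. Together with Lemma 5, this proves (8) at index $k$.

(ii) By (9), $c\le r_{k+1}^{-4}-r_k^{-4}\le C$. Hence $r_k\asymp k^{-1/4}$ and $\sum_k\delta_k=\infty$. The bound $\sigma_{k+1}\le\sigma_k-c\delta_k\sigma_k^5$ then forces $\sigma_k\to0$. Since $\sigma_{k+1}\ge\sigma_k(1-2\mu\vartheta_k)$, it follows that $\tau_k\to\infty$.

By (11), $\Phi_{-\tau}(\xi(\tau))$ converges to a point $\xi_*$, with error at most $C\sigma_0^2e^{-\tau}$. To compare the two curves at a fixed time $\tau$, differentiate $\Phi_{\tau-\tau'}(\xi(\tau'))$ with respect to $\tau'\ge\tau$. This gives

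$$\|\xi(\tau)-\Phi_\tau(\xi_*)\|\le C\sigma_0^2\int_\tau^\infty e^{(\mu-1)(\tau'-\tau)}e^{-\mu\tau'}\,d\tau'=C\sigma_0^2e^{-\mu\tau}.\qquad\square$$

For $\|\xi\|\le R$ and $n\ge1$, let $\mathcal B_n(\xi)$ be the open ball of radius $n^{-70}$ with center $(x,Ax,0)$, where $x$ is given by

$$a=0,\qquad b=n^{-14}(1,\xi,n^{-2}),\qquad t=-n^{-14}\ \ \text{(if $t$ is present)}.$$

These balls do not depend on $(\alpha,\beta,q)$. Uniformly over $u^0\in\mathcal B_n(\xi)$, as $n\to\infty$,

$$\begin{gathered}
r_0\sim n^{-14},\qquad \sigma_0\sim n^{-2},\qquad \xi_0=\xi+O(n^{-56}),\\
\|a_0\|+\|\hat z^0\|=O(n^{-70}),\qquad T_0\sim-n^{-14}\ \ \text{(if $t$ is present)}.
\end{gathered}\tag{12}$$

Hence (8) holds at $k=0$ for all large $n$. Finally, embed $\mathbb R^d$ in the unit sphere of the $w$-space by

$$\iota(\xi)=\frac{(0,(1,\xi,0))}{\sqrt{1+\|\xi\|^2}}.$$

**Theorem 1** *Let $V$ be a $C^2$ vector field supported in the ball of radius $R$. Consider (1) with $f_i$ as in A1, $A$ as in A5 without $t$, and $h=F_1\circ A^{-1}$. The function $h$ is strictly convex, and it is semialgebraic if $V$ is.*

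*For every $(\alpha,\beta,q)$ satisfying A4, all runs converge to $0$, and there is an $n_0$ with the following property. If $n\ge n_0$, $\|\xi\|\le R$ and $u^0\in\mathcal B_n(\xi)$, then*

$$\|u^k\|\asymp k^{-1/4},\qquad \frac{x^k}{\|x^k\|}-\iota\big(\Phi_{\tau_k}(\xi_*)\big)\to0,$$

*where $\|\xi_*-\xi\|\le Cn^{-4}$, $\tau_k\uparrow\infty$, and $\tau_{k+1}-\tau_k\to0$. In particular, the set of limiting directions of $(x^k)$ is the image under $\iota$ of the $\omega$-limit set of $\xi_*$.*

**Proof** Lemma 4 gives A2 and shows that $0$ is the only critical point of $\Theta$. Convergence follows from Lemma 2. Since $\nabla F_1=\nabla F_0+O(\|w\|^7)$, A5 holds.

By (12), Lemma 6 applies with $K=\infty$. From (5) and (8),

$$x^{k+1}=r_k\big[(0,(1,\xi_k,0))+O(\sigma_k)\big],\qquad \|y^{k+1}\|+\|z^{k+1}\|=O(r_k).$$

The assertions now follow from Lemma 6(ii). The shift of index is harmless because $\vartheta_k\to0$. □

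**Remark 1** One may take for $V$ a cutoff of any polynomial field with an attracting cycle, torus or chaotic attractor. The directions of an open set of runs on a strictly convex semialgebraic problem then follow orbits converging to that attractor. The drift in (10) is proportional to $\lambda$, which comes from the off-diagonal block of $N$.

## 5 Convergence Rates

Fix a recursively enumerable set $\mathcal K$ and a counter machine for it. We first simulate the machine by a flow, on open sets of initial points. We use two registers that are updated in alternate phases, following Branicky [7] (see also [10]).

The coordinates of $\xi$ are:

- a clock $o\in\mathbb R^2$;
- a number $p_i$ for each state, and a number $p_{ij}$ for each transition;
- a number $\eta_l$ for each counter, representing the value $1/\eta_l-1$.

Define

$$[x]=s(3x-1),\qquad \zeta_0(\eta)=s(8\eta-5),\qquad \zeta_1=1-\zeta_0,\qquad \psi_\pm=\frac34\Big(\frac{\pm o_2}{\|o\|}\Big)_+^3,$$

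and consider the system

$$\begin{aligned}
\dot o&=(-o_2,o_1),&
\dot p_{ij}&=4\psi_+\big([p_i]\,\zeta_j(\eta_{l(i)})-p_{ij}\big),\\
\dot\eta_l&=-\eta_l^2\,\psi_-\sum_{i,j}(\mathrm{inc}_{ij})_l\,[p_{ij}],\quad&
\dot p_i&=4\psi_-\Big(\sum_{(i',j)\text{ leading to }i}[p_{i'j}]-p_i\Big).
\end{aligned}\tag{13}$$

Let $V$ be this field multiplied by a compactly supported cutoff. The cutoff vanishes near $o=0$, and it equals one when $1/2\le\|o\|\le2$ and all other coordinates lie in $[-2,2]$. Then $V$ is $C^2$ and semialgebraic over $\mathbb Q$.

Let $\xi^{(n)}$ be the following point. Its clock is $o=(1,0)$, the vector $(p_i)$ is the unit vector of the start state, all $p_{ij}$ vanish, and $\eta=(1/(n+1),1,\dots,1)$.

**Lemma 7** (simulation on open sets) *For all large $n$, the orbits of $V$ that start within $n^{-3}$ of $\xi^{(n)}$ have the following properties.*

(i) *If $n\notin\mathcal K$, they satisfy $p_\star\le1/8$ for all $\tau\ge0$.*

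(ii) *If $n\in\mathcal K$, there is a $\bar\tau_n$ such that they all satisfy $p_\star\ge7/8$ for $\tau\ge\bar\tau_n$.*

**Proof** After a time shift of size $O(n^{-3})$, we may assume that the clock has angle zero at time zero. The orbit is then still within $O(n^{-3})$ of $\xi^{(n)}$. Each represented counter therefore has an error of size $O(1/n)$, which is at most $1/4$.

We claim that the following hold after every full turn of the clock:

- $(p_i)$ is within $1/8$, in the maximum norm, of the unit vector of the machine's current state;
- the represented counters differ from the machine's counters by exactly the initial errors;
- all $p_i$ and $p_{ij}$ lie in $[-1/8,9/8]$.

During the first half of the next turn, $\psi_-=0$, so $(p_i)$ and $\eta$ are constant. A zero counter has $\eta_l\ge4/5$, and a positive counter has $\eta_l\le4/7$. Hence $([p_i]\zeta_j(\eta_{l(i)}))_{i,j}$ is exactly the unit vector of the current transition. The integral of $\psi_+$ over this half-turn is one. So $(p_{ij})$ ends within $\frac98e^{-4}<\frac18$ of that unit vector.

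During the second half, $\psi_+=0$, and $([p_{ij}])$ is exactly that unit vector. In the same way, $(p_i)$ ends within $1/8$ of the unit vector of the next state. For the current transition $(i,j)$,

$$\frac d{d\tau}\Big(\frac1{\eta_l}-1\Big)=\psi_-\,(\mathrm{inc}_{ij})_l.$$

The counters thus receive exactly the correct increments.

In each half-turn, every register is constant or moves monotonically toward $0$ or $1$. Also $0<\eta_l\le4/3$. Hence the cutoff equals one throughout, and the claim follows by induction.

Finally, $p_\star$ moves toward $0$ until the machine halts and toward $1$ afterwards. □

Construct $\varphi$ and $F_1$ from this $V$ as in Section 4. For $b_0>0$, write $\bar b/b_0=(\xi,\sigma)$ and set

$$\chi(w)=b_0^7\,\varphi(\xi,\sigma)\,[p_\star(\xi)].$$

Set $\chi=0$ for $b_0\le0$. This function is nonnegative, $C^2$, and positively homogeneous of degree seven.

Let $g(t)=t^4/4-t^3/3$ on $[-2,2]$, continued beyond each endpoint by its quadratic Taylor polynomial. Define

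$$F_2(w,t)=F_1(w)+g(t)+\big(1-s(t+\tfrac12)\big)\frac{\chi(w)}{1+E^{7/2}}+s(2t-1)\frac E{1+E}.\tag{14}$$

In the rest of the paper, $f_i$ is as in A1, $A$ is as in A5 with $t$ present, and $h=F_2\circ A^{-1}$.

**Lemma 8** (stationary points) *These data are semialgebraic over $\mathbb Q$ and satisfy A1–A3 and A5. The function $\Theta$ has exactly two critical points.*

(i) *The point $(w,t)=(0,1)$ is the global minimizer. It has value $-1/12$ and a positive definite Hessian.*

(ii) *The origin has value $0$ and is not a local minimizer.*

**Proof** The last two terms of (14) are nonnegative and bounded, with bounded first and second derivatives. Together with Lemma 4, this gives A2. The last term vanishes for $t\le1/2$, and $\nabla\chi=O(\|w\|^6)$, so A5 holds.

For $w\ne0$, strict convexity gives $\langle w,\nabla F_1(w)\rangle>0$. For fixed $t$, all other terms of $\Theta$ are nondecreasing along rays in $w$. Thus every critical point has $w=0$. There,

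$$\partial_t\Theta=g'(t)+2(|t|-2)_+\operatorname{sign}t,$$

which vanishes only at $t=0$ and $t=1$.

Finally, $\Theta\ge g\ge g(1)=-1/12$. The Hessian at $(0,1)$ is that of $E(w)+g(t)$, and $g(t)<0$ for small $t>0$. □

We next follow the scalar $t$. Put $\omega=T^2+r^7$, and consider the conditions

$$-2r\le T\le\varepsilon,\qquad |Z|\le\omega^{5/6}.\tag{15}$$

Together with (8), they imply $|T|,|Z|\le\varepsilon$.

**Lemma 9** (one step in $t$) *Suppose that A4 holds, and that (8) and (15) hold at some index. Let $\chi^+=\chi(\hat y_w^+)$. Then $\chi^+\le Cr^7$, $T^+\ge T$, and*

$$c(T^2+\chi^+)-Cr^{11}\le T^+-T\le C(T^2+\chi^++r^{11}).\tag{16}$$

*Moreover, $T^+\ge-2r^+$ and $|Z^+|\le(\omega^+)^{5/6}$.*

**Proof** By Lemma 5, $\|\hat y_w^+\|\le Cr$, so $\chi^+\le Cr^7$. Let $Y$ be the $t$-coordinate of $\hat y^+$, and let $D=-\partial_tF_2(\hat y^+)$. Equation (5) gives

$$T^+=T+\frac D\nu,\qquad Z^+=\gamma Z-\beta D,\qquad Y=T+\frac D\alpha+\Big(\frac1\alpha-\frac1\nu\Big)Z.$$

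Since $|Y|\le C\varepsilon$ and $s'(1/2)>0$, (14) gives

$$c(Y^2+\chi^+)\le D\le C(Y^2+\chi^+).$$

In particular, $T^+\ge T$.

The equation for $Y$ now yields $|Y|\le C\omega^{1/2}$, and hence $D\le C\omega$. Therefore

$$|Y-T|\le C\omega^{5/6}\le\tfrac1{10}|T|+Cr^{35/6}.$$

It follows that $T^2/2-Cr^{11}\le Y^2\le2T^2+Cr^{11}$, which proves (16).

The function $T\mapsto T+cT^2$ is increasing on $[-\varepsilon,\varepsilon]$. Thus (15) and (16) give $T^+\ge-2r+4cr^2-Cr^{11}$. This is at least $-2r^+$, because $r-r^+=O(r^5)$.

Finally, $\omega^+\ge(1-C\varepsilon)\omega$, and so

$$|Z^+|\le|\gamma|\omega^{5/6}+C\omega\le(\omega^+)^{5/6}.\qquad\square$$

Let $u^{\min}$ be the stationary point of (1) associated with the global minimizer. Write $\mathcal B_n=\mathcal B_n(\xi^{(n)})$. These balls have rational centers and radii that are computable from $n$.

**Theorem 2** *Let $\mathcal K\subset\mathbb N$ be recursively enumerable, and consider the semialgebraic problem defined by (14). For every $(\alpha,\beta,q)$ satisfying A4, every run converges either to $u^{\min}$ or to the saddle $0$. Moreover, there is an $n_0=n_0(\alpha,\beta,q)$ such that the following hold for all $n\ge n_0$ and all $u^0\in\mathcal B_n$.*

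(i) *If $n\in\mathcal K$, the run converges R-linearly to $u^{\min}$.*

(ii) *If $n\notin\mathcal K$, the run converges to $0$, and $\|u^k\|\asymp k^{-1/4}$.*

**Proof** Convergence follows from Lemmas 2 and 8, and convergence to $u^{\min}$ is always R-linear.

Fix a small $\varepsilon$, and let $n$ be large. By (12), conditions (8) and (15) hold at $k=0$, and $T_0\le-r_0^6$. Let $K$ be the first index with $T_K>\varepsilon/2$, with $K=\infty$ if there is none. The increments in (16) are $O(\varepsilon^2)$. By induction, Lemmas 6 and 9 show that (8) and (15) hold for all $k\le K$.

By Lemma 6 and (12), for each such $k$,

$$\xi_k=\Phi_{\tau_k}(\xi')\quad\text{for some }\xi'\text{ with }\|\xi'-\xi^{(n)}\|\le Cn^{-4}\le n^{-3}.\tag{17}$$

By Lemma 5, the $b$-part of $\hat y^{k+1}$ equals $r_k[(1,\xi_k,\sigma_k)+O(\sigma_k^3)]$. Consequently,

$$\chi(\hat y_w^{k+1})=0\ \text{ if }p_\star(\xi_k)\le\tfrac18,\qquad \chi(\hat y_w^{k+1})\ge cr_k^7\ \text{ if }p_\star(\xi_k)\ge\tfrac78.\tag{18}$$

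*Case 1: $n\notin\mathcal K$.* By (17), Lemma 7 and (18), $\chi^+=0$ at every index up to $K$. We claim that the inequality $T\le-r^6$ is preserved. The function $T\mapsto T+CT^2$ is increasing on $[-\varepsilon,\varepsilon]$, so (16) gives

$$T^+\le-r^6+Cr^{11}.$$

On the other hand, (9) gives $(r^+)^6\le r^6-cr^{10}$. This proves the claim.

Hence $K=\infty$ and $-2r_k\le T_k<0$ for all $k$. By (5), (8) and (15), $\|u^{k+1}\|\asymp r_k$. Lemma 6(ii) then gives assertion (ii).

*Case 2: $n\in\mathcal K$.* We first show that $K<\infty$. Suppose otherwise. The sequence $T_k$ is nondecreasing and bounded by $\varepsilon/2$. It converges to the $t$-coordinate of the limit of the run, which must therefore be $0$. Thus $T_k\uparrow0$.

By Lemma 6(ii), $\tau_k\to\infty$ and $r_k\asymp k^{-1/4}$. Lemma 7 and (16)–(18) now give, for all large $k$,

$$T_{k+1}-T_k\ge cT_k^2+cr_k^7.$$

The first term gives $1/|T_{k+1}|\ge1/|T_k|+c$, so $k|T_k|$ is bounded. The second gives

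$$|T_k|\ge c\sum_{j\ge k}r_j^7\asymp k^{-3/4}.$$

These two bounds are incompatible. Hence $K<\infty$.

At index $K$ we have $\varepsilon/2<T_K\le\varepsilon$, $r_K\le\varepsilon^6$, and $\|\hat z^K\|=O(\varepsilon^{5/3})$. By (5), the $w$-part of $x^{K+1}$ is $O(\varepsilon^6)$, and its $t$-coordinate is $T_K+O(\varepsilon^{5/3})$. Also $\nabla F_2(\hat y^{K+1})=O(\varepsilon^2)$, so (6) gives $\|e^{K+1}\|=O(\varepsilon^{5/3})$. By Lemma 1,

$$\Lambda_{K+1}\le-\frac{\varepsilon^3}{24}+O(\varepsilon^{10/3})<0.$$

Since $\Lambda_k$ decreases to the value at the limit, the run cannot converge to $0$. This proves assertion (i). □

## 6 Application to Random Initialization

Take $\mathcal K$ to be the halting set of a universal machine. It is recursively enumerable, and its complement is not. Draw $u^0$ uniformly from the cube in which every coordinate lies in $[-1,1]$, and let $u^\infty$ be the limit of the run. The cube contains $\mathcal B_n$ for all large $n$. Hence both outcomes in Theorem 2 have positive probability.

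**Theorem 3** *For this fixed problem and every rational triple $(\alpha,\beta,q)$ satisfying A4, the following hold.*

(i) *The number $\Pr(u^\infty=u^{\min})$ is not computable.*

(ii) *There is no computable function $k:\mathbb N\to\mathbb N$ such that*

$$\Pr\big(\|u^{k(j)}-u^\infty\|\ge\tfrac12\big)\le\frac1j\qquad\text{for all }j\ge1.$$

**Proof** One step of (2) is a semialgebraic map over $\mathbb Q$. Therefore the probability of any event defined by rational semialgebraic conditions on finitely many iterates is computable from its description. We only consider $n$ large enough for Theorem 2 to apply. Omitting finitely many $n$ does not affect recursive enumerability or decidability.

(i) Let $\mathcal U$ be the event $u^\infty=u^{\min}$. By Lemmas 2 and 8, it is the increasing union of the events $\mathcal U_k=\{\Lambda_k<0\}$. Suppose that $\Pr(\mathcal U)$ is computable. Then so are the numbers

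$$\Pr(\mathcal U)-\Pr(\mathcal U_k\setminus\mathcal B_n),$$

uniformly in $k$ and $n$. As $k\to\infty$, they decrease to $\Pr(\mathcal U\cap\mathcal B_n)$.

By Theorem 2, this limit is $\Pr(\mathcal B_n)$ if $n\in\mathcal K$, and it is zero otherwise. Thus $n\notin\mathcal K$ if and only if one of these numbers is less than $\Pr(\mathcal B_n)/2$. This makes the complement of $\mathcal K$ recursively enumerable, a contradiction.

(ii) Suppose that such a function exists. Given $n$, compute $j$ with $1/j<\Pr(\mathcal B_n)/3$. Let $t^k$ be the $t$-coordinate of $x^k$. Its limit is $1$ or $0$, according to whether $u^\infty$ is $u^{\min}$ or $0$.

By Theorem 2, the conditional probability

$$\Pr\big(t^{k(j)}>\tfrac12\ \big|\ u^0\in\mathcal B_n\big)$$

is greater than $2/3$ if $n\in\mathcal K$, and less than $1/3$ otherwise. Computing it decides $\mathcal K$, a contradiction. □

**Remark 2** For each run on this problem, the KŁ analysis of [22] gives a rate from some index $k_0$ on. Theorem 3 shows that this index and the constants in the rate cannot all be bounded effectively, even when a prescribed small fraction of the starting points may be discarded.

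## 7 Concluding Remarks

Three-block PADMM can reproduce any compactly supported $C^2$ flow in its directions of approach, while decreasing a strict Lyapunov function. On one fixed semialgebraic problem, this makes its limit and rate unpredictable on sets of positive measure, for all parameters satisfying A4. Knowledge of the KŁ exponents therefore cannot, by itself, give effective rates in general.

The results have several limits. The problems are constructed for the purpose and have a degenerate stationary point, so nothing is claimed about generic data. The simulated time grows very slowly, and rounding errors are not covered. We have also not treated $P\ne0$ or nonscalar $Q_i$.

With two blocks, the matrix $N$ is symmetric and the present mechanism disappears. It would be interesting to know whether a statement like Theorem 3 can nevertheless hold in that case.
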